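# Boundary Feedback Laws That Survive All Neglected Damping Mechanisms of the 1-D Wave PDE

Claude

*Autonomous unpublished manuscript*

**Abstract**

The passive damper stabilizes a string for all values of the wave speed and of the viscous, thermal and Kelvin-Voigt damping constants. We determine which other laws share this property when the input is the slope at one end, the output is the displacement there, and both ends are isothermal. A linear time-invariant law with transfer function $-\kappa(s)$, rational or not, produces no growing mode for any values of the constants if and only if both $1+\kappa(s)$ and $(1+\kappa(s))/s$ are positive real. Rational laws in this class with $\kappa(0)\ne-1$ give Input-to-State Stability (ISS) with respect to distributed inputs. Passivity is not sufficient: thermal and Kelvin-Voigt damping together can destabilize passive laws, although neither can do so alone. A damper whose gain $a(t)$ varies between positive bounds gives ISS for all values of the constants if $\dot a\ge-2$, and the number 2 is optimal. Finally, if the controlled end is insulated, every constant-gain damper is destabilized by suitable thermal constants.

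## 1. Introduction

Boundary controllers for a vibrating string are usually designed for the ideal wave equation. A real string also loses energy through air friction (viscous damping), heat conduction (thermal damping) and internal friction (Kelvin-Voigt damping), and the corresponding constants are poorly known. Karafyllis and Krstic [6] proved that the passive damper $u_x(t,1)=-au_t(t,1)$ needs no knowledge of them: the closed loop is ISS whatever their values.

It is tempting to explain this by saying that extra dissipation cannot harm a dissipative controller. We show that this explanation is wrong, and we identify the property of the damper that does account for the result.

Positive real controllers for the ideal string were studied in [12], and the sensitivity of boundary feedback to delays in [4,11]. Diffusion can improve the robustness of a hyperbolic control loop [2], while viscous damping can move poles in either direction when a boundary is anti-damped [1]. Closest in form to our first theorem are the converse passivity theorem of Colgate and Hogan [3] and its analogues for integral quadratic constraints [8] and negative imaginary systems [9,10]. Those results test a system against a whole abstract class of plants. Our plants are the members of one PDE family with finitely many constants, and this family turns out to contain non-passive plants. Consequently, a second condition appears next to the expected passivity condition.

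Section 2 presents the model and the questions. Section 3 states and discusses the results, Section 4 proves them, and Section 5 lists what remains open.

**Notation.**

* $\mathbb R_+=[0,\infty)$ and $\mathbb C_+=\{s:\operatorname{Re}s>0\}$.
* $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the norm and inner product of $L^2(0,1)$, and $u[t]=u(t,\cdot)$.
* A meromorphic function $F$ on $\mathbb C_+$ is *real* if $F(\bar s)=\overline{F(s)}$. It is *positive real* if it is also holomorphic with $\operatorname{Re}F\ge0$ on $\mathbb C_+$.

## 2. The Model and Its Feedback Laws

We consider Model (D) of [6] with the input $U$ left free. For $t>0$ and $x\in(0,1)$,

$$u_{tt}=c^2u_{xx}+\sigma u_{xxt}-\mu u_t-b\theta_x+f,\qquad \theta_t=k\theta_{xx}-\lambda u_{xt},\tag{2.1}$$

$$u(t,0)=\theta(t,0)=\theta(t,1)=0,\qquad u_x(t,1)=U(t).\tag{2.2}$$

Here $u$ is the displacement, $\theta$ the temperature deviation and $f$ a disturbance. The output is $y(t)=u(t,1)$. The constants are *admissible* if $c,\sigma,b,k,\lambda>0$ and $\mu\ge0$. We write $\beta=b\lambda$.

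Following [6], we prove estimates for *regular solutions*, those with

* $u\in C^2(\mathbb R_+\times[0,1])$ and $\theta\in C^0(\mathbb R_+\times[0,1])$,
* $u_{xx},\theta\in C^1((0,\infty);L^2(0,1))$ and $u_t[t],\theta[t]\in H^2(0,1)$ for $t>0$,
* $f\in C^0(\mathbb R_+;L^2(0,1))$.

A *law* is a relation between Laplace transforms,

$$\hat U(s)=-\kappa(s)\hat y(s),\tag{2.3}$$

where $\kappa$ is any real meromorphic function on $\mathbb C_+$. Thus delays, fractional elements and unstable controllers are allowed. The law is *passive* if $\kappa(s)/s$ is positive real. Throughout,

$$F(s)=1+\kappa(s).$$

A *growing mode* is a nonzero solution $(e^{st}v(x),e^{st}\vartheta(x))$ of (2.1), (2.2) with $f=0$, $s\in\mathbb C_+$ and $v'(1)=-\kappa(s)v(1)$. At a pole of $\kappa$ the last condition is read as $v(1)=0$. A law is *$c$-robust* if it has no growing mode for any admissible constants with the given value of $c$. It is *robust* if it is $c$-robust for every $c>0$.

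By Theorem 3 of [6], the damper $\kappa(s)=as$, $a>0$, is robust. This raises two questions:

1) Which laws are robust, and do they give ISS?

2) Does the damper keep its robustness if its gain varies in time, or if the controlled end is insulated?

## 3. Main Results

The first three theorems address the first question, and the last two address the second.

**Theorem 1 (Characterization of Robust Laws):** *A law is robust if and only if*

$$F(s)\ \text{ and }\ F(s)/s\ \text{ are both positive real.}\tag{3.1}$$

*On the other hand, in the models with $\sigma=0$ or $b=0$, no passive law has a growing mode.*

**Theorem 2 (Known Wave Speed):** *Fix $c>0$.*

*(a) A passive law is $c$-robust if and only if $F$ is positive real.*

*(b) Every $c$-robust law satisfies $\operatorname{Im}\kappa(i\omega)\ge0$ at each $\omega\ge2\pi c$ where $\kappa(i\omega)=\lim_{\delta\to0^+}\kappa(\delta+i\omega)$ exists and is finite.*

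**Theorem 3 (ISS for Rational Robust Laws):** *Let $\kappa$ be rational and satisfy (3.1) and $F(0)\neq0$. Then the law has a realization*

$$U=-\kappa(0)y-a\dot y-J\zeta,\qquad \dot\zeta=H\zeta+G\dot y,\tag{3.2}$$

*with $a\ge0$ and $H$ Hurwitz ($\zeta$ may be absent). For all admissible constants there exist $K,\alpha,\gamma>0$ such that every regular solution of (2.1), (2.2), (3.2) satisfies*

$$N(t)\le Ke^{-\alpha t}N(0)+\gamma\sup_{0\le\tau\le t}\|f[\tau]\|,\qquad t\ge0,\tag{3.3}$$

*where $N^2=\|u_t\|^2+\|u_x\|^2+\|u_{xx}\|^2+\|\theta\|^2+a\dot y^2+|\zeta|^2$.*

**Theorem 4 (Damper with Variable Gain):** *Let $0<a_1<a_2$ and consider (2.1), (2.2) with $U=-a(t)\dot y$, where $a\in C^1(\mathbb R_+;[a_1,a_2])$.*

*(a) If $\dot a\ge-2$, then for all admissible constants the regular solutions satisfy an estimate (3.3), with $\zeta$ absent.*

*(b) For all $L>2$, $c>0$ and $\mu\ge0$ there exist $\sigma,b,k,\lambda>0$ and a smooth periodic gain with values in $[a_1,a_2]$ and $\dot a\ge-L$, such that the system with $f=0$ has a smooth, exponentially growing solution.*

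**Theorem 5 (Damper at an Insulated End):** *Replace $\theta(t,1)=0$ in (2.2) by $\theta_x(t,1)=0$. For all $a,c>0$ and $\sigma,\mu\ge0$ there exist $b,k,\lambda>0$ such that the damper $\kappa(s)=as$ has a growing mode.*

**Table 1:** Consequences of Theorems 1 and 2 for any fixed $c>0$ (here $a,m,\tau>0$)

| Law | $\kappa(s)$ | Passive | $c$-robust |
|---|---|---|---|
| Damper | $as$ | yes | yes |
| Damper with first-order lag | $as/(1+\tau s)$ | yes | yes |
| Damper and tip mass | $as+ms^2$ | yes | no |
| Damper attached to a free mass | $ams^2/(ms+a)$ | yes | iff $m\ge a^2$ |
| Delayed rational law $\kappa_0\not\equiv0$ | $e^{-\tau s}\kappa_0(s)$ | no | no |

**Remarks: (i)** In the fourth row, $F(s)=as+1-a^2/m+a^3/(m(ms+a))$. In the last row, $\arg\kappa_0(i\omega)$ converges as $\omega\to\infty$, so $\operatorname{Im}\kappa(i\omega)<0$ at arbitrarily high frequencies. Hence the delay-robust stabilizers asked for in [6] cannot be nonzero rational laws (2.3) that tolerate one fixed delay for all damping constants.

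**(ii)** The hypotheses of Theorem 3 are necessary. If (3.1) fails, some admissible string has a growing mode. If $F(0)=0$, then $u=x$, $\theta=0$ is an equilibrium.

**(iii)** The second condition in (3.1) is passivity, with credit for the static stiffness of the string. The first has a different origin. Inside a poorly conducting string the deformation is adiabatic and the modulus is $c^2+\beta+\sigma s$. At the isothermal end it is $c^2+\sigma s$. The end slope therefore lags behind the interior strain, and the lag can approach $90^\circ$.

**(iv)** Large constants are not needed for this effect. For any $c,\sigma,\beta>0$ and $\mu=0$, some law $as+ms^2$ with $a,m>0$ has a growing mode for all small $k$. This is proved after Theorem 2.

**(v)** As in [6], the input is the *slope*, which is the quantity prescribed by a design for the ideal string. If a passive law prescribed the total stress $c^2u_x+\sigma u_{xt}-b\theta$ instead, the energy balance would exclude growth.

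## 4. Proofs of Main Results

We begin with three lemmas. Set $A=c^2+\sigma s$ and $P=s(s+\mu)$. The profiles of a mode satisfy

$$Av''=Pv+b\vartheta',\qquad s\vartheta=k\vartheta''-\lambda sv',\qquad v(0)=\vartheta(0)=\vartheta(1)=0.\tag{4.1}$$

We use the meromorphic function

$$g(z)=\sqrt z\coth\sqrt z=1+\sum_{j\ge1}\frac{2z}{z+j^2\pi^2},\qquad \operatorname{Im}g(z)=\operatorname{Im}z\sum_{j\ge1}\frac{2j^2\pi^2}{|z+j^2\pi^2|^2}.\tag{4.2}$$

**Lemma 1:** *Let $c,k,\lambda>0$ and $\sigma,b,\mu\ge0$. For $s\in\mathbb C_+$, problem (4.1) has exactly one solution for each value of $v(1)$. Let $R(s)=v'(1)$ for $v(1)=1$. Then $R$ is real and holomorphic, and*

$$\operatorname{Re}\frac{A(R-1)}{s}>0\quad\text{on }\mathbb C_+.\tag{4.3}$$

*If $k\to0^+$ while $\sigma$ and $\beta$ converge to nonnegative limits, then $R$ converges locally uniformly to*

$$R_0(s)=\Big(1+\frac\beta A\Big)\,g\Big(\frac{P}{A+\beta}\Big),\tag{4.4}$$

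*evaluated at those limits.*

**Proof:** Let $\Lambda=-d^2/dx^2$ with Dirichlet conditions. Then $\vartheta=-\lambda s(s+k\Lambda)^{-1}v'$, and (4.1) becomes

$$(Mv')'=Pv,\qquad M=A+\beta s(s+k\Lambda)^{-1}.$$

For $w=v$, the form $s^{-1}(\langle Mv',w'\rangle+P\langle v,w\rangle)$ has real part at least $c^2\operatorname{Re}(1/s)\|v'\|^2$. The Lax-Milgram theorem on $H_0^1(0,1)$ gives existence, uniqueness and holomorphic dependence on $s$. The solution is smooth by (4.1), and $R$ is real by uniqueness.

Since $\vartheta(1)=0$, we have $(Mv')(1)=AR$. Hence

$$AR=\langle Mv',w'\rangle+P\langle v,w\rangle\quad\text{for all }w\in H^1(0,1)\text{ with } w(0)=0,\ w(1)=1.\tag{4.5}$$

The choice $w=v$ gives

$$\frac{A(R-1)}s=\frac As(\|v'\|^2-1)+\beta\langle(s+k\Lambda)^{-1}v',v'\rangle+(s+\mu)\|v\|^2 .$$

As $\|v'\|\ge|v(1)|=1$, this proves (4.3).

The operators $s(s+k\Lambda)^{-1}$ are contractions and tend strongly to the identity as $k\to0^+$. So $M$ tends strongly to the scalar $M_0=A+\beta$. The solution for $M_0$ is $v_0=\sinh(\sqrt z\,x)/\sinh\sqrt z$ with $z=P/M_0$. Coercivity gives $\|v'-v_0'\|\le C\|(M-M_0)v_0'\|$, with $C$ locally bounded in $s$. By (4.5) with $w=x$, we get $R\to R_0$ pointwise and locally boundedly. Vitali's theorem completes the proof. ◁

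Thus growing modes correspond exactly to the zeros of $R+\kappa$ in $\mathbb C_+$.

Now fix $B>0$ and $\mu\ge0$, put $\beta=B\sigma$, and let $\sigma\to\infty$. Locally uniformly,

$$R_0(s)\to1+\frac B{s+p},\tag{4.6}$$

where $p=0$ if $c$ is fixed, and $p>0$ is arbitrary if we take $c^2=p\sigma$.

**Lemma 2:** *We have $|g(z)|>3n$ on $|z|=n^2\pi^2$ for every integer $n\ge2$. Moreover, $g$ takes every complex value in the disc $|z|<4\pi^2$.*

**Proof:** Write $z=-\xi^2$ with $\xi=\xi_1+i\xi_2$. Then $g=\xi\cot\xi$ and

$$|\cot\xi|^2=\frac{\cosh2\xi_2+\cos2\xi_1}{\cosh2\xi_2-\cos2\xi_1}.$$

On $|\xi|=n\pi$, either $|\xi_1|\ge n\pi-\pi/4$ and $|\cot\xi|\ge1$, or $|\xi_2|>3$ and $|\cot\xi|\ge\tanh3>0.99$. This proves the first claim.

On $|\xi|=3\pi/2$, either $|\xi_1|\ge5\pi/4$ and $|\cot\xi|\le1$, or $|\xi_2|>2.6$ and $|\cot\xi|\le\coth2.6<1.02$. So $|g|<5$ there.

The solutions of $g(z)=\rho$ are the zeros of the entire function

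$$\cosh\sqrt z-\rho\,\frac{\sinh\sqrt z}{\sqrt z}.\tag{4.7}$$

Rouché's theorem gives two zeros in $|z|<4\pi^2$ if $|\rho|\le5$, and one in $|z|<9\pi^2/4$ if $|\rho|>5$. ◁

**Lemma 3:** *Let the law be $c$-robust, with $F\not\equiv0$. Then $F$ is holomorphic, zero-free, and positive on $(0,\infty)$. Let $\varphi$ be the branch of $\arg F$ that vanishes on $(0,\infty)$.*

*(a) For this $c$ and all $\sigma,\beta,\mu\ge0$, the function $R_0+\kappa$ has no zeros in $\mathbb C_+$.*

*(b) The limit $\varphi^*(\omega)=\lim_{\delta\to0^+}\varphi(\delta+i\omega)$ exists and is at most $\pi/2$ for almost every $\omega>0$. If also $\varphi^*(\omega)\ge0$ for almost every $\omega>0$, then (3.1) holds.*

*(c) If the law is robust, then $|\varphi|<\pi$.*

**Proof:** Let $R_*$ be a locally uniform limit of functions $R$ for which there is no growing mode. By Hurwitz's theorem, $R_*+\kappa$ has no isolated zeros. This applies to (4.4) and to the limit in (4.6) with $p=0$. For a robust law it applies with every $p\ge0$.

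For these $p$, we claim that $(s+p)F(s)$ takes no negative real value. If it took the value $-B$, then $F+B/(s+p)$ would have a zero, so $F\equiv-B/(s+p)$. For $\sigma=\beta=\mu=0$ we would then have

$$R_0+\kappa=g(s^2/c^2)-1-\frac B{s+p}.$$

This function changes sign on $(0,\infty)$, so it has an isolated zero. The contradiction proves the claim.

A meromorphic function takes negative values near each isolated zero and each pole. So $F$ has neither, and $F>0$ on $(0,\infty)$. The continuous function $\varphi+\arg(s+p)$ vanishes on $(0,\infty)$ and never equals $\pm\pi$. Therefore

$$|\varphi(s)+\arg(s+p)|<\pi\quad\text{on }\mathbb C_+.\tag{4.8}$$

(a) On $(0,\infty)$ we have $R_0>1$, so $R_0+\kappa>0$ there. Any zero in $\mathbb C_+$ would therefore be isolated.

(b) By (4.8) with $p=0$, the harmonic function $\varphi$ is bounded. Fatou's theorem gives the limits, and (4.8) gives $\varphi^*\le\pi/2$. Since $\varphi(\bar s)=-\varphi(s)$, Poisson's formula reads

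$$\varphi(s)=\frac{\operatorname{Re}s}\pi\int_0^\infty\Big(\frac1{|s-i\omega|^2}-\frac1{|s+i\omega|^2}\Big)\varphi^*(\omega)\,d\omega .$$

The kernel is positive for $\operatorname{Im}s>0$, and the boundary value $\pi/2$ produces $\arg s$. So $0\le\varphi^*\le\pi/2$ implies $0\le\varphi(s)\le\arg s$ for $\operatorname{Im}s>0$. By symmetry, (3.1) follows.

(c) Let $p\to\infty$ in (4.8) and apply the maximum principle. ◁

**Proof of Theorem 1:** If (3.1) holds, then by (4.3) the function

$$\frac{A(R+\kappa)}s=\frac{A(R-1)}s+c^2\frac Fs+\sigma F$$

has positive real part. Hence the law is robust.

Conversely, let the law be robust. We may assume $F\not\equiv0$. By Lemma 3(c), $F^{1/2}$ has positive real part. The theorems of Fatou and of F. and M. Riesz, applied to $(1-F^{1/2})/(1+F^{1/2})$, show that $F(\delta+i\omega)$ has a finite nonzero limit $F^*$ as $\delta\to0^+$ for almost every $\omega>0$. By Lemma 3(b), it suffices to exclude $\varphi^*(\omega)\in[-\pi,0)$ at such a point.

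Suppose this occurs. Then $\rho^*=1-F^*$ either has positive imaginary part or is real and greater than 1. Choose $z_0$ with $g(z_0)=\rho^*$. In the first case Lemma 2 provides $z_0$, and $\operatorname{Im}z_0>0$ by (4.2). In the second case take $z_0>0$.

Let $s=\delta+i\omega$ with $\delta$ small. Since $g$ is an open map, there is $z$ with $g(z)=-\kappa(s)$ and $z\to z_0$ as $\delta\to0^+$. Since $-\pi<\varphi(s)<0$, we have $\operatorname{Im}g(z)>0$ and thus $\operatorname{Im}z>0$. Also $\arg z\to\arg z_0<\pi$. Hence, for small $\delta$,

$$0<\arg z<2\arg s.$$

As $p$ runs through $(0,\infty)$, $\arg(s+p)$ takes every value in $(0,\arg s)$. We can therefore choose $\mu,p>0$, and then $\sigma>0$, such that

$$z=\frac{s(s+\mu)}{\sigma(s+p)}.$$

With $c^2=p\sigma$ and $\beta=0$ we get $R_0(s)=g(z)=-\kappa(s)$. This contradicts Lemma 3(a).

For the last assertion, note that $F/s$ is positive real for a passive law. So it suffices to show $\operatorname{Re}((R-1)/s)>0$. For $\sigma=0$ this is (4.3). For $b=0$ we have $R=g(P/A)$, and

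$$\frac{R-1}s=\sum_{j\ge1}\frac{2}{s+j^2\pi^2(c^2+\sigma s)/(s+\mu)}.$$

Every denominator has positive real part. ◁

**Proof of Theorem 2:** We may assume $F\not\equiv0$.

(a) Sufficiency follows from Theorem 1. For necessity, passivity gives $|\varphi-\arg s|\le\pi/2$. Hence $\varphi^*\ge0$, and Lemma 3(b) applies.

(b) Suppose $\operatorname{Im}\kappa(i\omega)<0$ with $\omega\ge2\pi c$. Fix $n\ge2$ with $3n>|\kappa(i\omega)|$. Let $s=\delta+i\omega$ and $\rho=-\kappa(s)$, with $\delta$ so small that $|\rho|<3n$ and $\operatorname{Im}\rho>0$.

Consider (4.7) with $r\rho$ in place of $\rho$, for $r\in[0,1]$. By Lemma 2 it has no zeros on $|z|=n^2\pi^2$. Its zeros inside this circle thus form an unordered tuple that depends continuously on $r$. Over a real interval, such a tuple can be labelled by continuous functions [7, Theorem II.5.2]. By Lemma 2 we obtain a continuous path $z(r)$ with

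$$g(z(r))=r\rho,\qquad |z(1)|<4\pi^2,\qquad z(0)<0 .$$

The function $\operatorname{Im}(z(r)/s)-r\omega/c^2$ is positive at $r=0$. At $r=1$ it is less than $4\pi^2/\omega-\omega/c^2\le0$. So it vanishes at some $r\in(0,1)$, which means that

$$c^2z(r)=rs(s+\mu)\quad\text{for some real }\mu.\tag{4.9}$$

On the compact set $\{|z|\le n^2\pi^2,\ |g(z)|\le3n\}$, the second sum in (4.2) is bounded by a constant $C$ independent of $\delta$. Hence $\operatorname{Im}z(r)\ge r\operatorname{Im}\rho/C$. Taking imaginary parts in (4.9) gives

$$\mu\ge\frac{c^2\operatorname{Im}\rho}{C\omega}-2\delta,$$

which is positive for small $\delta$. With $\sigma=0$ and $\beta=c^2(1-r)/r$ we get $R_0(s)=g(z(r))/r=-\kappa(s)$. This contradicts Lemma 3(a). ◁

**Proof of Remark (iv):** For $\mu=0$,

$$R_0(i\omega)=1+\beta/c^2-i\omega\beta\sigma/c^4+O(\omega^2).$$

Fix a small $\omega>0$. At $s=i\omega$, the equation $as+ms^2=-R_0(s)$ has a unique real solution $(a,m)$, and both entries are positive. The same holds at $s=\delta+i\omega$ for small $\delta>0$. For the resulting law, this zero of $R_0+\kappa$ is isolated, because $R_0+\kappa>0$ on $(0,\infty)$. By Lemma 1 and Hurwitz's theorem it persists for small $k$. ◁

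**Proof of Theorem 3:** A nonzero rational positive real function has only simple poles and zeros on $i\mathbb R\cup\{\infty\}$, with positive leading coefficients. At $i\omega\ne0$ the leading coefficients of $F$ and $F/s$ cannot both be positive, so $F$ has no pole or zero there. A pole of $F$ at $0$, or a zero at $\infty$, would be a multiple one for $F/s$.

Hence $F_0:=F(0)>0$ and $F=as+O(1)$ at infinity with $a\ge0$. If $a=0$, then $F(\infty)>0$. The function $(F-F_0)/s$ is therefore proper and stable, and a minimal realization of it gives (3.2).

From (3.2),

$$c^2U+\sigma\dot U=c^2y+\sigma\dot y-c^2F_0y-\sigma\frac{d}{dt}(a\dot y)-e,\tag{4.10}$$

where $e=(c^2a+\sigma F_0)\dot y+c^2J\zeta+\sigma J(H\zeta+G\dot y)$. The transfer function from $\dot y$ to $e$ is $W=AF/s-c^2F_0/s-\sigma as$, and

$$\operatorname{Re}W(i\omega)=c^2\frac{\operatorname{Im}F(i\omega)}\omega+\sigma\operatorname{Re}F(i\omega).$$

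For $\omega\ne0$ both terms are nonnegative and they do not vanish together. The limits at $0$ and $\infty$ are positive by the preceding paragraph.

We use the strict Kalman-Yakubovich-Popov lemma [13]: if $H$ is Hurwitz and $\operatorname{Re}W>0$ on $i\mathbb R\cup\{\infty\}$, there exist a positive definite matrix $\Pi$ and $\delta>0$ with $\frac d{dt}(\zeta^T\Pi\zeta)\le e\dot y-\delta(\dot y^2+|\zeta|^2)$. Thus $S=\frac{\sigma a}2\dot y^2+\zeta^T\Pi\zeta$ satisfies

$$\dot S\le\Big(\sigma\frac d{dt}(a\dot y)+e\Big)\dot y-\delta(\dot y^2+|\zeta|^2).\tag{4.11}$$

Below, $C$ and $\delta_j$ denote positive constants independent of the solution. Put $\eta=u-xy$. Since $\eta_x$ has mean zero,

$$\|u_x\|^2=\|\eta_x\|^2+y^2,\qquad\|u_{xt}\|^2=\|\eta_{xt}\|^2+\dot y^2.$$

Define

$$E=\tfrac12\|u_t\|^2+\tfrac{c^2}2\|\eta_x\|^2+\tfrac{c^2F_0}2y^2+\tfrac b{2\lambda}\|\theta\|^2+S,$$

$$\Phi=\langle u,u_t\rangle+\sigma ay\dot y,\qquad q=u_t-\sigma u_{xx},\qquad D=\|u_{xt}\|^2+\|\theta_x\|^2+|\zeta|^2 .$$

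The use of $q$ is taken from [6]. Note that $\|u\|\le\|u_x\|$ and $\|u_t\|^2+\dot y^2+\|\theta\|^2+e^2\le CD$.

Integration by parts in (2.1) gives

$$\frac d{dt}\Big(\tfrac12\|u_t\|^2+\tfrac{c^2}2\|u_x\|^2+\tfrac b{2\lambda}\|\theta\|^2\Big)=(c^2U+\sigma\dot U)\dot y-\sigma\|u_{xt}\|^2-\mu\|u_t\|^2-\tfrac{bk}\lambda\|\theta_x\|^2+\langle f,u_t\rangle .$$

With (4.10) and (4.11) we obtain

$$\dot E\le-\sigma\|\eta_{xt}\|^2-\tfrac{bk}\lambda\|\theta_x\|^2-\delta(\dot y^2+|\zeta|^2)+\langle f,u_t\rangle\le-\delta_1D+C\|f\|^2.$$

Similarly, (4.10) and Young's inequality give

$$\begin{aligned}\dot\Phi&=\|u_t\|^2+\sigma a\dot y^2-c^2\|\eta_x\|^2-c^2F_0y^2-\sigma\langle\eta_x,\eta_{xt}\rangle-ey+\langle u,f-\mu u_t-b\theta_x\rangle\\&\le-\delta_2\|u_x\|^2+C(D+\|f\|^2).\end{aligned}$$

Finally, $q_t=-\frac{c^2}\sigma q+(\frac{c^2}\sigma-\mu)u_t-b\theta_x+f$, so

$$\frac d{dt}\|q\|^2\le-\frac{c^2}\sigma\|q\|^2+C(D+\|f\|^2).$$

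Let $V=E+\varepsilon(\Phi+\|q\|^2)$ with $\varepsilon>0$ small. Since $|\Phi|\le CE$, the functional $V$ lies between two positive multiples of $N^2$. The three differential inequalities give

$$\dot V\le-\delta_3(D+\|u_x\|^2+\|q\|^2)+C\|f\|^2\le-2\alpha V+C\|f\|^2$$

for $t>0$ and some $\alpha>0$. Since $V$ is continuous at $t=0$, integration yields (3.3). ◁

**Proof of Theorem 4:** (a) Identity (4.10) holds with $F_0=1$ and $e=(c^2a+\sigma)\dot y$. For $S=\frac{\sigma a}2\dot y^2$ we have

$$\Big(\sigma\frac d{dt}(a\dot y)+e\Big)\dot y-\dot S=\Big(c^2a+\sigma\big(1+\tfrac{\dot a}2\big)\Big)\dot y^2\ge c^2a_1\dot y^2 .$$

So (4.11) holds. The rest of the preceding proof used only (4.10), (4.11), the boundedness of $a$ and the bound on $e$. It applies unchanged.

(b) We first excite a parametric resonance in the limit model $R_*=1+B/s$ of (4.6). We then build an exact solution of the PDE and read off the gain from it.

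*Step 1: the limit model.* Here $\dot U=\dot y+By$, so the closed loop is

$$\frac d{dt}(a\dot y)+\dot y+By=0.\tag{4.12}$$

In the Prüfer variables $\sqrt B\,y=r\sin\psi$ and $\sqrt a\,\dot y=r\cos\psi$, it reads

$$\dot\psi=\sqrt{\frac Ba}+\Big(1+\frac{\dot a}2\Big)\frac{\sin\psi\cos\psi}a,\qquad\frac{\dot r}r=-\Big(1+\frac{\dot a}2\Big)\frac{\cos^2\psi}a.\tag{4.13}$$

Fix $a_0\in(a_1,a_2)$ and $L'\in(2,L)$. Choose a smooth $2\pi$-periodic function $h$ with $h'\ge-L'$ and

$$I:=\int_0^{2\pi}\big(1+\tfrac12h'(\psi)\big)\cos^2\psi\,d\psi<0 .$$

To do so, let $h'+L'$ be a nonnegative bump of mass $2\pi L'$ concentrated near $\pi/2$. Then $I$ is close to $\pi(1-L'/2)<0$.

Set $B=a_0/\varepsilon^2$ and $a=a_0+\varepsilon h(\psi)$. For small $\varepsilon$, the first equation in (4.13) can be solved for $\dot\psi$. It becomes an autonomous equation $\dot\psi=\varepsilon^{-1}(1+O(\varepsilon))$ with a smooth $2\pi$-periodic right-hand side.

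Let $T$ be the time in which $\psi$ increases by $2\pi$. Then $a(t)$ is $T$-periodic, and

$$\dot a=h'(\psi)+O(\varepsilon),\qquad\log\frac{r(T)}{r(0)}=-\frac\varepsilon{a_0}\big(I+O(\varepsilon)\big).$$

Fix $\varepsilon$ so small that $a_1<a<a_2$, $\dot a>-L$, and $r(T)=e^{\delta T}r(0)$ with $\delta>0$. Then $e^{-\delta t}y$ is smooth and $T$-periodic. With $s_n=\delta+2\pi in/T$, equation (4.12) gives

$$y=\sum_{n\in\mathbb Z}y_ne^{s_nt},\qquad U:=-a\dot y=\sum_{n\in\mathbb Z}R_*(s_n)y_ne^{s_nt}.$$

The function $\dot y$ has exactly two zeros $t_1,t_2$ in $[0,T)$, and they are simple.

*Step 2: the PDE.* For a real finite sum $w=\sum w_ne^{s_nt}$, write $Rw=\sum R(s_n)w_ne^{s_nt}$ and

$$\ell_R(w)=\big(\dot w(t_j),\,(Rw)(t_j)\big)_{j=1,2}\in\mathbb R^4 .$$

The map $\ell_{R_*}$ is onto. Indeed, for $w=\dot Z$, with $Z$ a sum of the same type, its components are $\ddot Z(t_j)$ and $\dot Z(t_j)+BZ(t_j)$. These can be prescribed by trigonometric Hermite interpolation. Fix a four-dimensional space $X$ of finite sums on which $\ell_{R_*}$ is invertible.

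Let $y^m$ be the symmetric partial sums of $y$. By Lemma 1 and (4.6), we can choose admissible constants, with the given $c$ and $\mu$, whose functions $R_m$ tend to $R_*$ so fast that $R_my^m\to U$ in $C^2([0,T])$. Then $\ell_{R_m}(y^m)\to0$, and $\ell_{R_m}\to\ell_{R_*}$ on $X$. Subtracting from $y^m$ suitable elements of $X$ that tend to zero, we obtain finite sums $w^m$ with

$$\ell_{R_m}(w^m)=0,\qquad\dot w^m\to\dot y,\qquad R_mw^m\to U\quad\text{in }C^2([0,T]).$$

The functions $\dot w^m$, $\dot y$, $R_mw^m$ and $U$ all vanish at $t_1,t_2$. After division by $t-t_j$ near $t_j$, the convergence still holds in $C^1$, and the quotient of $\dot y$ is nonzero there. Hence, for large $m$, the function $\tilde a=-R_mw^m/\dot w^m$ is smooth, $T$-periodic and arbitrarily $C^1$-close to $a$. In particular it satisfies the required bounds.

The solutions of (4.1) with $s=s_n$ and $v(1)=w^m_n$, multiplied by $e^{s_nt}$, add up to a real smooth solution of (2.1), (2.2) with $f=0$. It satisfies $u_x(t,1)=-\tilde a(t)u_t(t,1)$, is nonzero, and is multiplied by $e^{\delta T}>1$ in each period. ◁

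**Proof of Theorem 5:** Put $\nu=\beta/k$, $\varepsilon=1/k$ and $h=b\vartheta$. A growing mode is a nonzero solution, with $s\in\mathbb C_+$, of

$$Av''=Pv+h',\qquad h''=\varepsilon sh+\nu sv',\qquad v(0)=h(0)=h'(1)=v'(1)+asv(1)=0 .$$

The characteristic determinant of this problem is holomorphic in $s$ and jointly continuous in $(s,\varepsilon)$, including at $\varepsilon=0$. By Hurwitz's theorem, it suffices to find $\nu>0$ for which it has an isolated zero in $\mathbb C_+$ when $\varepsilon=0$.

For $\varepsilon=0$ we have $h'=\nu s(v-v(1))$. If $v(1)=0$, then $v'(1)=0$ and the solution vanishes. So let $v(1)=1$, and put

$$\xi^2=\frac{s(s+\mu+\nu)}A,\qquad d=\frac\nu{s+\mu+\nu}.$$

For $s\in\mathbb C_+$ we have $\xi^2\notin(-\infty,0]$, and

$$v(x)=d+\frac{(1-d)\sinh(\xi x)-d\sinh(\xi(1-x))}{\sinh\xi}.$$

The condition $v'(1)+as=0$ becomes

$$\chi(s):=\nu+(s+\mu)\cosh\xi+aA\,\xi\sinh\xi=0 .$$

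Since $\chi>0$ on $(0,\infty)$, its zeros are isolated. Its leading part $\nu+ac^2\xi\sinh\xi$ is the characteristic function of the thermostat model in [5].

Take $\nu=\frac12ac^2le^l$ with $l\to\infty$, and $\xi=l+w$ with $|w-i\pi|\le1$. The relation between $s$ and $\xi$ is

$$s^2+(\mu+\nu-\sigma\xi^2)s-c^2\xi^2=0 .$$

Its small root $s(w)$ is holomorphic in $w$, and $s(w)=c^2l^2\nu^{-1}(1+o(1))$ uniformly. In particular $s(w)\in\mathbb C_+$ and $s(w)\to0$. It follows that $\chi(s(w))/\nu\to1+e^w$ uniformly. The limit has a simple zero at $w=i\pi$, so $\chi$ has a zero in $\mathbb C_+$ for all large $l$. ◁

## 5. Concluding Remarks

The damper survives all the neglected mechanisms because both $1+as$ and $(1+as)/s$ are positive real. Its passivity accounts only for the second fact. The property is lost if any tip mass is added or if the controlled end is insulated, and it can be lost if the gain decreases at a rate above 2.

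Several problems remain open. When $c$ is known, Theorem 2 does not classify the laws that are active only at frequencies below $2\pi c$. For irrational laws we have characterized the absence of growing modes, but not ISS. Feedback from interior measurements is not covered. Finally, Theorem 5 and Theorem 3 of [6] treat the two extremes of the cooling law $\theta_x(t,1)=-h\theta(t,1)$. It would be interesting to know whether some finite $h$ makes every damper robust, and to find the least such value.

## References

[1] P. Apkarian and D. Noll, "Boundary Feedback Control of an Anti-Stable Wave Equation", arXiv:2002.07567.

[2] G. Bastin, J.-M. Coron and A. Hayat, "Diffusion and Robustness of Boundary Feedback Stabilization of Hyperbolic Systems", arXiv:2212.04879.

[3] J. E. Colgate and N. Hogan, "Robust Control of Dynamically Interacting Systems", *International Journal of Control*, 48, 1988, 65-88.

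[4] R. Datko, J. Lagnese and M. P. Polis, "An Example on the Effect of Time Delays in Boundary Feedback Stabilization of Wave Equations", *SIAM Journal on Control and Optimization*, 24, 1986, 152-156.

[5] P. Guidotti and S. Merino, "Hopf Bifurcation in a Scalar Reaction Diffusion Equation", *Journal of Differential Equations*, 140, 1997, 209-222.

[6] I. Karafyllis and M. Krstic, "ISS-Based Robustness to Various Neglected Damping Mechanisms for the 1-D Wave PDE", arXiv preprint, December 2021.

[7] T. Kato, *Perturbation Theory for Linear Operators*, 2nd Edition, Springer, 1976.

[8] S. Z. Khong and C.-Y. Kao, "Converse Theorems for Integral Quadratic Constraints", arXiv:1905.10600.

[9] S. Z. Khong, D. Zhao and A. Lanzon, "Converse Negative Imaginary Theorems", *Automatica*, 165, 2024, 111682.

[10] A. Lanzon and I. R. Petersen, "Stability Robustness of a Feedback Interconnection of Systems with Negative Imaginary Frequency Response", *IEEE Transactions on Automatic Control*, 53, 2008, 1042-1046.

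[11] H. Logemann, R. Rebarber and G. Weiss, "Conditions for Robustness and Nonrobustness of the Stability of Feedback Systems with Respect to Small Delays in the Feedback Loop", *SIAM Journal on Control and Optimization*, 34, 1996, 572-600.

[12] Ö. Morgül, "A Dynamic Control Law for the Wave Equation", *Automatica*, 30, 1994, 1785-1792.

[13] A. Rantzer, "On the Kalman-Yakubovich-Popov Lemma", *Systems & Control Letters*, 28, 1996, 7-10.
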